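# Counting the fixed points of the MM algorithm for Gaussian graphical models with a change-point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorize-minimize (MM) algorithm of Atchadé and Bybee looks for a change-point by alternately fitting two Gaussian graphical models and moving the split between them. We ask how many splits it can stop at. For a model with $d$ parameters and $T$ observations, with $\log^{10}T\le d\le T/\log^{10}T$, we show that this number is asymptotically $d$ times an explicit constant that does not depend on the graph. With no change and search domain $[rT,(1-r)T]$, the constant is $\log((1-r)/r)$. Locally, the fixed points converge to the set where a Brownian motion touches its Lipschitz majorant. Their density vanishes exactly where Akaike's criterion prefers the split to no split. From such starting points the algorithm reaches the change-point in one step, and from the others it stays trapped near its start. The results cover maximum likelihood on an arbitrary graph, and the graphical lasso when it recovers the signs.

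## 1. Introduction

When a network of conditional dependencies changes abruptly, the natural estimate of the time of change is the split that maximizes the likelihood of two graphical models, one on each side. An exhaustive search costs two fits per candidate split. Atchadé and Bybee (2017) avoid this cost with an MM algorithm, which fits the two models at the current split, freezes them, and moves the split by a line search. Their guarantee applies to a search domain that is roughly a $\sqrt T$-neighborhood of the true change-point. Their experiments use a random start in almost the whole sample.

The algorithm can stop at any split that is optimal for its own two fits. Its reliability on a wide domain therefore depends on how many such splits there are and where they lie. To our knowledge these fixed points have not been counted, for this or any similar change-point algorithm.

Existing analyses give sufficient conditions for success. Kaul et al. (2019, 2020) show that two rounds of a similar alternation suffice, under conditions on the start and on the size of the change. Londschien et al. (2023) prove such a result for consistent classifiers, and Kovács et al. (2020) replace the alternation by an adaptive search. Overfitting is known to be an obstacle. Londschien et al. observe that in-sample predictions create a peak at the initial split, and Qian et al. (2024) study the resulting bias of global minimizers. For $k$-means, Lederman et al. (2026) show that the influence of each point on its own centroid makes essentially every partition a fixed point once the dimension and the noise are large enough.

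We work in a regime where only a vanishing fraction of the splits are fixed, so that being fixed is a rare event. We find the number of fixed points with its exact constant (Theorem 1) and their local distribution (Theorem 2). We then identify the basin of attraction of the change-point, with a threshold that can be checked from the data (Theorem 3).

The main difficulty is that the line search runs over the same observations that produced the fits. We use the cycle identity of Spitzer (1956) to reduce the event that a split is fixed to the signs of $O(\log T)$ sums over disjoint sets. A leave-out expansion, in the spirit of Stone (1977), then makes these sums independent. Related random walk combinatorics appear in Siegmund (1985) and Romano et al. (2021). The limiting random set is that of Abramson and Evans (2014); see also Leuridan (2026).

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 contains the proofs.

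Throughout, $\mathcal M_p^+$ is the set of positive definite $p\times p$ matrices, $x_+=\max(x,0)$ and $L=\log T$. Limits are taken as $T\to\infty$, and the dimension, graph and parameters may depend on $T$. The letters $c,C$ denote positive constants that do not depend on $T$.

## 2. The fixed points of the MM algorithm

Let $X^{(1)},\dots,X^{(T)}\in\mathbb R^p$ be independent, with law $\mathbf N(0,\theta_{\star,1}^{-1})$ up to time $\tau_\star=\lfloor\rho T\rfloor$ and $\mathbf N(0,\theta_{\star,2}^{-1})$ afterwards. The search domain is $\mathcal T=[rT,(1-r)T]\cap\mathbb Z$, where $0<r<\rho<1-r$ are fixed. Let $S_1(\tau)$ and $S_2(\tau)$ be the averages of $X^{(t)}X^{(t)\prime}$ over $t\le\tau$ and over $t>\tau$. For $\lambda\ge0$ and $\alpha\in[0,1]$, put
$$f(\theta;S)=\tfrac12\Big[-\log\det\theta+\mathsf{Tr}(\theta S)+\lambda\Big(\alpha\|\theta\|_1+\tfrac{1-\alpha}2\|\theta\|_{\mathsf F}^2\Big)\Big],$$
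$$\mathcal H(t\,|\,\theta_1,\theta_2)=\tfrac tT f(\theta_1;S_1(t))+\big(1-\tfrac tT\big)f(\theta_2;S_2(t)).$$
The norms are entrywise, and the diagonal may be left out of $\|\theta\|_1$. Let $\hat\theta_{j,\tau}$ minimize $f(\cdot;S_j(\tau))$, and let the pooled fit $\hat\theta_0$ minimize $f(\cdot;S_1(T))$. The exhaustive search minimizes $G(\tau)=\mathcal H(\tau|\hat\theta_{1,\tau},\hat\theta_{2,\tau})$.

Both algorithms below start from some $\tau^{(0)}\in\mathcal T$, with $\theta_j^{(0)}=\hat\theta_{j,\tau^{(0)}}$.

**Algorithm 1 (MM).** For $k\ge1$, set $\theta_j^{(k)}=\hat\theta_{j,\tau^{(k-1)}}$. Let $\tau^{(k)}$ minimize $\mathcal H(\cdot|\theta_1^{(k)},\theta_2^{(k)})$ over $\mathcal T$, keeping the current split in case of a tie.

**Algorithm 2 (approximate MM).** Use the same line search, with the update
$$\theta_j^{(k)}=\operatorname{Prox}_{\gamma\lambda}\Big(\theta_j^{(k-1)}-\gamma\big(S_j(\tau^{(k-1)})-(\theta_j^{(k-1)})^{-1}\big)\Big),$$
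where $\operatorname{Prox}$ is the proximal map of the penalty and $\gamma$ is a step-size.

Our object of study is the set of fixed points
$$\mathcal F=\big\{\tau\in\mathcal T:\ \tau\text{ minimizes }\mathcal H(\cdot\,|\,\hat\theta_{1,\tau},\hat\theta_{2,\tau})\text{ over }\mathcal T\big\}.$$
The stationary states of both algorithms are the triples $(\tau,\hat\theta_{1,\tau},\hat\theta_{2,\tau})$ with $\tau\in\mathcal F$, whatever the step-size.

Let $V$ be the space of symmetric matrices whose off-diagonal entries vanish outside a given graph. Its dimension $d$ is the number of nodes plus the number of edges.

**H1.** Both $\theta_{\star,1}$ and $\theta_{\star,2}$ belong to $V$, we have $L^{10}\le d\le T/L^{10}$, and
$$\frac T{2d}\,\mathsf{Tr}\big[(\theta_{\star,1}^{-1}\theta_{\star,2}-I_p)^2\big]\to a\in[0,\infty).$$

**H2.** One of the following holds.

(a) *Given graph.* We have $\lambda=0$, the fits are computed over $V\cap\mathcal M_p^+$, and $\operatorname{Prox}$ is the entrywise projection $\Pi$ onto $V$.

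(b) *Lasso or elastic net.* The fits are computed over $\mathcal M_p^+$, the eigenvalues of $\theta_{\star,1}$ are bounded above, and $\lambda\sqrt d\le L^{-4}$. The graph is that of $\theta_{\star,1}$. With probability tending to one, $\hat\theta_0$ and all the $\hat\theta_{j,\tau}$ have the same signs and zeros as $\theta_{\star,1}$.

**Remark 1.** In H1 the change is at most of the order of the estimation error, and $a=0$ includes the case of no change. The powers of $L$ are not optimized. Case (a) puts no condition on the shape of the graph or on the eigenvalues.

Case (b) is the usual sign recovery property. Ravikumar et al. (2011) prove it for the off-diagonal lasso under incoherence, degree and minimum-entry conditions, with $\lambda$ a large multiple of $\sqrt{L/T}$. Their argument uses the data only through the largest entry of $|S-\theta_{\star,1}^{-1}|$. It therefore also covers changes of size $o(\lambda)$ in each covariance entry, such as a rescaling by $1+O(T^{-1/2})$.

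**Remark 2.** Our $\mathcal H$ is that of Atchadé and Bybee with penalty weights proportional to the segment lengths. Their theory uses weights proportional to the square roots of the lengths, which add a concave function of $t$ to the line search. We do not treat that schedule, nor lasso fits with many false edges, nor the case $d\ge T$.

For $u\in(0,1)$ define
$$\Lambda(u)=a\min\Big(\frac{u(1-\rho)^2}{1-u},\ \frac{(1-u)\rho^2}{u}\Big),\qquad \varphi(u)=\frac{(1-\Lambda(u))_+}{2u(1-u)}.$$

**Theorem 1.** *Assume H1 and H2. For all $r\le u_1<u_2\le1-r$,*
$$\frac1d\,\#\big(\mathcal F\cap[u_1T,u_2T]\big)\to\int_{u_1}^{u_2}\varphi(u)\,du\quad\text{in probability.}$$
*In particular, if there is no change then $\#\mathcal F/d\to\log((1-r)/r)$.*

*Proof.* See Section 4.2. ∎

The spacing of the fixed points is thus of order $T/d$, and we next look at that scale. Whenever the iterates of Algorithm 2 are discussed, we assume that $\theta_{\star,1}$ has bounded condition number and that $0<\gamma\le\lambda_{\min}(\theta_{\star,1})^2$. In case (b) we then also include these iterates among the matrices required to have the right signs.

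Fix $u\in(r,1-r)$ with $u\ne\rho$ and $\Lambda(u)<1$. Let $\mathsf W$ be a two-sided standard Brownian motion, and set
$$\kappa=\frac1{2u(1-u)},\qquad B(x)=\sqrt{2\kappa(1+\Lambda(u))}\;\mathsf W(x)+\operatorname{sign}(\rho-u)\,\kappa\Lambda(u)\,x,$$
$$\mathcal Z=\{z\in\mathbb R:\ B(x)-B(z)\le\kappa|x-z|\text{ for all }x\}.$$
This is the set where $B$ touches its least $\kappa$-Lipschitz majorant.

**Theorem 2.** *Assume H1 and H2. Let $\tau_0$ be deterministic with $\tau_0/T\to u$, and put $x(t)=(t-\tau_0)d/T$.*

1. *The point process $\{x(\tau):\tau\in\mathcal F\}$ converges in law to $\mathcal Z$, for the vague topology on counting measures.*
2. *For either algorithm started at $\tau_0$, the variable $x(\tau^{(1)})$ converges in law to $\operatorname{argmax}_x\{B(x)-\kappa|x|\}$, and $\sup_{k\ge1}|x(\tau^{(k)})-x(\tau^{(1)})|\to0$ in probability.*

*Proof.* See Section 4.3. ∎

Where $\Lambda<1$, the algorithm therefore makes one move of order $T/d$, and no number of further iterations takes it anywhere else. The complementary region can be recognized from the likelihood ratio statistic
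$$Q(\tau)=2T\big[f(\hat\theta_0;S_1(T))-G(\tau)\big].$$

**Theorem 3.** *Assume H1 and H2. Then $\max_{\tau\in\mathcal T}|Q(\tau)/d-1-\Lambda(\tau/T)|\to0$ in probability. Moreover, for each $\epsilon>0$ there is $C$ such that, with probability tending to one, for either algorithm and every start with $Q(\tau^{(0)})\ge(2+\epsilon)d$,*
$$|\tau^{(1)}-\tau_\star|\le\frac{CT\log T}{d}\qquad\text{and}\qquad\limsup_{k\to\infty}|\tau^{(k)}-\tau_\star|\le\frac{CT\log T}d.$$

*Proof.* See Section 4.4. ∎

**Remark 3.** Splitting at a given $\tau$ adds $d$ parameters, so the criterion of Akaike (1974) prefers the split exactly when $Q(\tau)>2d$. This is asymptotically the condition for the algorithm to escape from $\tau$. It also gives a certificate that costs one pooled fit: a fixed point with $Q\ge(2+\epsilon)d$ is close to $\tau_\star$. By Theorem 1, the constant $2$ cannot be lowered.

**Remark 4.** The containment assumption of Atchadé and Bybee places every fixed point within a given radius of $\tau_\star$. By Theorem 1, that radius cannot be $o(T)$ if $\Lambda<1$ somewhere in $[r,1-r]$. If $\Lambda>1$ throughout, Theorem 3 gives convergence to a neighborhood of $\tau_\star$ from every start in $\mathcal T$.

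## 3. Numerical examples

The numbers in this section are evaluations of the limits above, not simulations. The limiting basin of attraction is
$$\{u:\Lambda(u)>1\}=\Big(\frac1{1+a(1-\rho)^2},\ \frac{a\rho^2}{1+a\rho^2}\Big),$$
which is empty when $a\rho(1-\rho)\le1$. By Theorems 2 and 3, the probability that a uniformly drawn start ends within $TL^2/d$ of $\tau_\star$ tends to the fraction of $[r,1-r]$ covered by this interval. For $\rho=1/2$ and $r=0.1$ we obtain the following limits.

| $a$ | 0 | 4 | 9 | 16 | 36 |
|---|---|---|---|---|---|
| Fixed points per parameter | 2.20 | 1.31 | 0.64 | 0.26 | 0 |
| Success probability of a random start | 0 | 0 | 0.48 | 0.75 | 1 |

By the first assertion of Theorem 3, the exhaustive search estimates $\rho$ consistently for every $a>0$. The failures in the table with $a>0$ are therefore purely computational.

A change near the edge is much harder to reach. The basin covers $[r,1-r]$ if and only if $a>(1-r)/(r\min(\rho,1-\rho)^2)$. With $r=0.05$, this means $a>76$ for $\rho=1/2$ and $a>1900$ for $\rho=0.1$. This agrees qualitatively with the edge experiments of Atchadé and Bybee.

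## 4. Proofs

Put $\sigma=\sqrt{d/T}$ and $n=\lceil L^2/\sigma^2\rceil$. By H1, we have $\sigma\le L^{-5}$, $d^{-1/2}\le L^{-5}$ and $n=o(T)$. The terms $O(\cdot)$ and $o(\cdot)$ stand for deterministic bounds that are uniform over splits and index sets.

### 4.1. An expansion of the line search

In case (b), restrict $f$ to $V$ and replace $|\theta_{ij}|$ by $\operatorname{sign}((\theta_{\star,1})_{ij})\theta_{ij}$. The new objective is smooth and strictly convex. On the event in H2(b), it has the same fits and the same line searches as the original one. We work with it from now on.

Let $\Sigma=\theta_{\star,1}^{-1}$, and give $V$ the inner product $\langle g,h\rangle=\frac12\mathsf{Tr}(\Sigma g\Sigma h)$. Define $Y_t\in V$ by
$$\langle g,Y_t\rangle=\tfrac12\big(X^{(t)\prime}gX^{(t)}-\mathsf{Tr}(g\Sigma)\big),\qquad g\in V.$$
Write $Z_t=Y_t-\mathbb EY_t$, $Z_I=\sum_{t\in I}Z_t$ and $\chi_t=\mathbf 1_{\{t>\tau_\star\}}$. By H1, the covariance operator of $Z_t$ is $\Gamma_t=\mathrm{Id}+O(\sigma)$. Also $\mathbb EY_t=\chi_t\Delta$ with $\Delta=\theta_{\star,1}-\theta_{\star,2}+O(\sigma^2)$, so that $\|\Delta\|^2=(a+o(1))\sigma^2$.

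The Hessian of $-\frac12\log\det$ is the form $g\mapsto\frac12\mathsf{Tr}(\theta^{-1}g\theta^{-1}g)$. Hence, near $\theta_{\star,1}$, the Hessian of $f(\cdot;\Sigma)$ is $\mathrm{Id}+O(\|\theta-\theta_{\star,1}\|+\lambda)$. Its gradient at $\theta_{\star,1}$ has norm $O(\lambda\sqrt d)$, so its minimizer $\bar\theta$ is within $O(L^{-4})$ of $\theta_{\star,1}$.

Write $\theta=\bar\theta-h$ and $\psi(h)=f(\bar\theta-h;\Sigma)-f(\bar\theta;\Sigma)$. Up to a term free of $h$, the loss of observation $t$ is $\psi(h)-\langle h,Y_t\rangle$, where
$$\psi(0)=0,\quad\nabla\psi(0)=0,\quad\nabla^2\psi(h)=\mathrm{Id}+O(L^{-4})\ \text{ for }\|h\|\le L^{-4}.\tag{1}$$
For $\|y\|\le L^{-4}/2$, let $\Phi(y)$ minimize $\psi(h)-\langle h,y\rangle$. On this ball,
$$\Phi(0)=0,\qquad\Phi(y)-\Phi(y')=y-y'+O(L^{-4}\|y-y'\|).\tag{2}$$
Set $\Phi=0$ outside the ball. Let $\bar Y_1(\tau)$ and $\bar Y_2(\tau)$ be the averages of $Y_t$ on the two sides of $\tau$, and let $\hat h_j(\tau)=\Phi(\bar Y_j(\tau))$. By Lemma 2 below, these are the true fits with probability tending to one, so we may use them to define $\mathcal F$.

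With $\delta_\tau=\hat h_1(\tau)-\hat h_2(\tau)$, the line search from $\tau$ maximizes $t\mapsto\sum_{s\le t}\ell_\tau(s)$, where
$$\ell_\tau(t)=\langle\delta_\tau,Y_t\rangle-\psi(\hat h_1(\tau))+\psi(\hat h_2(\tau)).$$

**Lemma 1.** *Let $I,J$ be deterministic index sets and $A$ a deterministic symmetric operator on $V$. For $q\ge2$,*
$$\Big\|\langle AZ_I,Z_J\rangle-\sum_{t\in I\cap J}\mathsf{Tr}(A\Gamma_t)\Big\|_{L^q}\le Cq^2\|A\|\Big(\sqrt{|I||J|d}+d\sqrt{|I\cap J|}\Big).\tag{3}$$
*If $g$ is independent of $(Z_t)_{t\in I}$, then with probability $1-O(T^{-20})$,*
$$|\langle g,Z_I\rangle|\le C\|g\|\big(\sqrt{L|I|}+L\big),\qquad\|Z_I\|^2=(1+o(1))|I|d+O\big(L^2d\sqrt{|I|}\big).\tag{4}$$

*Proof.* For $s\neq t$, the terms $\langle AZ_s,Z_t\rangle$ are centered with variance at most $C\|A\|^2d$. Terms with different unordered pairs $\{s,t\}$ are uncorrelated. The diagonal terms are independent, with variance at most $\|A\|^2\mathbb E\|Z_t\|^4\le C\|A\|^2d^2$. This gives (3) for $q=2$. For a polynomial of degree four in Gaussian variables, the $L^q$ norm is at most $(q-1)^2$ times the $L^2$ norm (Janson 1997, Theorem 5.10), which gives the general case.

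Taking $A=\mathrm{Id}$, $J=I$ and $q=20L$ yields the second part of (4). For the first part, given $g$, the variable $\langle g,Z_t\rangle$ has the form $\sum_ic_i(N_i^2-1)$, with independent standard normal $N_i$ and $\sum_i c_i^2\le C\|g\|^2$. Bernstein's inequality applies. ∎

For a split $\tau$, write $u=\tau/T$ and $v=u(1-u)$. Up to $o(1)$, the fractions of post-change observations on its two sides are
$$\omega_1=(u-\rho)_+/u,\qquad\omega_2=1-(\rho-u)_+/(1-u).$$
Note that $\Lambda(u)=av(\omega_2-\omega_1)^2$. Define
$$\beta_\tau(t)=\frac a2\big[(\omega_2-\chi_t)^2-(\omega_1-\chi_t)^2\big]+\frac{\mathbf 1_{\{t\le\tau\}}-\mathbf 1_{\{t>\tau\}}}{2v}.\tag{5}$$
Since $0\le\omega_1\le\omega_2\le1$, the first term of (5) is at least $\Lambda(u)/(2v)$ for $t\le\tau_\star$, and at most $-\Lambda(u)/(2v)$ for $t>\tau_\star$. Equality holds when $t$ and $\tau$ are on the same side of $\tau_\star$.

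A superscript $U$ will mean that $Z_t$ has been replaced by $0$ for all $t\in U$.

**Lemma 2.** *Let $\tau\in\mathcal T$ and $I\subset U$ be deterministic, with $I$ on one side of $\tau$ and $|U\setminus I|\le4n$. With probability $1-O(T^{-20})$, we have $\|\bar Y_j^U(\tau)\|\le C\sigma$ and*
$$\sum_{t\in I}\ell_\tau(t)=\langle\delta_\tau^U,Z_I\rangle+\sigma^2\sum_{t\in I}\big(\beta_\tau(t)+o(1)\big)+O\big(L^{-3}\sigma\sqrt{|I|}\big).\tag{6}$$
*If $|U|\le4n$, then in addition $\|\delta_\tau^U\|^2$ and $\|\bar Y_1^U(\tau)-\bar Y_2^U(\tau)\|^2$ both equal $\sigma^2(1+\Lambda(u)+o(1))/v$.*

*Proof.* Let $n_1=\tau$ and $n_2=T-\tau$. Write $\bar Y_j^U=(\omega_j+o(1))\Delta+\bar Z_j$, where $n_j\bar Z_j$ is the sum of the $Z_t$ on side $j$ with $t\notin U$. By (4), $\|\bar Z_j\|\le C\sigma$.

If $|U|\le4n$, then (4) also gives $\|\bar Z_j\|^2=(1+o(1))d/n_j$. It shows as well that $\langle\bar Z_1,\bar Z_2\rangle$ and $\langle\bar Z_j,\Delta\rangle$ are $O(\sigma\sqrt{L/T})=o(\sigma^2)$. With (2), this proves the statements on norms.

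The same estimates with $U=\emptyset$, together with (1), give
$$\ell_\tau(t)=\langle\delta_\tau,Z_t\rangle+\frac{a\sigma^2}2\big[(\omega_2-\chi_t)^2-(\omega_1-\chi_t)^2\big]+\frac d2\Big(\frac1{n_2}-\frac1{n_1}\Big)+o(\sigma^2).$$
Let $I$ be on side $j$. By (2) and (4),
$$\langle\delta_\tau-\delta_\tau^I,Z_I\rangle=\pm(1+o(1))\frac{\|Z_I\|^2}{n_j}=\pm(1+o(1))\frac{|I|d}{n_j}+O\big(L^2\sigma^2\sqrt{|I|}\big),$$
with the plus sign for $j=1$. Adding $\pm d/n_j$ to $\frac d2(1/n_2-1/n_1)$ gives $\pm\sigma^2/(2v)$, which accounts for the last term of (5).

Finally, $\delta^I_\tau-\delta^U_\tau$ is independent of $(Z_t)_{t\in I}$. By (2) and (4), its norm is $O(\sqrt{nd}/T)=O(L\sigma/\sqrt d)$. Its inner product with $Z_I$ is therefore $O(L^2\sigma\sqrt{|I|/d})$. Both error terms are $O(L^{-3}\sigma\sqrt{|I|})$. ∎

Let $\mathcal E$ be the event that the conclusions of Lemma 2, and (4) with $g=\delta_\tau^I$, hold for all $\tau$ and all intervals $I=U$ on one side of $\tau$, including the empty one. Then $\mathbb P(\mathcal E)=1-O(T^{-17})$. On $\mathcal E$, for each fixed $\epsilon>0$ and large $T$,
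$$\Big|\sum_{t\in I}\big(\ell_\tau(t)-\sigma^2\beta_\tau(t)\big)\Big|\le\epsilon\sigma^2|I|+C_\epsilon L\quad\text{for all }\tau\in\mathcal T\text{ and all intervals }I.\tag{7}$$

### 4.2. Proof of Theorem 1

We use three known facts.

**(F1)** Let $y_1,\dots,y_m$ be real and let $\pi$ be a uniform random permutation. The probability that all partial sums of $y_{\pi(1)},\dots,y_{\pi(m)}$ are nonpositive equals the probability that $\sum_{i\in I}y_i\le0$ for every cycle $I$ of $\pi$ (Spitzer 1956).

**(F2)** For a random walk $W_k$,
$$\mathbb P(W_k\le bk\text{ for all }k\geq1)=\exp\Big(-\sum_{k\ge1}k^{-1}\mathbb P(W_k>bk)\Big)$$
(Spitzer 1956). For standard normal steps this is $(\sqrt2+o(1))b$ as $b\downarrow0$ (Siegmund 1985).

**(F3)** A quadratic polynomial in Gaussian variables with variance one falls in a given interval of length $\eta$ with probability at most $C\sqrt\eta$ (Carbery and Wright 2001).

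Let $\xi=\sum_ic_i(N_i^2-1)$ have variance one, and let $W_k$ be the random walk with step $\xi$. Put
$$F_\xi(b,m)=\mathbb P(W_k\le bk\text{ for }1\le k\le m).$$

**Lemma 3.** *Uniformly in $\xi$, we have $F_\xi(b,m)\le C(b+m^{-1/2})$ for $b\ge0$. For $b,b'\in[c\sigma,C\sigma]$, we have $F_\xi(b,n)F_{-\xi}(b',n)=(2+o(1))bb'$.*

*Proof.* By the Berry–Esseen theorem, $\mathbb P(W_k>bk)$ is within $Ck^{-1/2}$ of its value for normal steps. Hence (F2) gives $F_\xi(b,\infty)\le Cb$.

Let $b_1=\max(b,m^{-1/2})$. By the Hájek–Rényi inequality, the probability that $W_j>2b_1(j+m)$ for some $j\geq1$ is at most $\sum_j(2b_1(j+m))^{-2}\le1/4$. Applying this to the walk restarted at time $m$ gives $\frac34F_\xi(b_1,m)\le F_\xi(3b_1,\infty)$. This proves the first claim.

By (F2), the logarithm of the ratio of $F_\xi(b,\infty)F_{-\xi}(b',\infty)$ to its value for normal steps is
$$\sum_{k\ge1}k^{-1}\Big[\mathbb P(-b'k\le W_k\le bk)-\mathbb P(-b'k\le\sqrt k\,N_1\le bk)\Big].$$
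By Berry–Esseen and (F3), the bracket is at most $C\min(k^{-1/2},\sigma^{1/2}k^{1/4})$ in absolute value. The sum therefore tends to zero. By Bernstein's inequality, replacing $\infty$ by $n$ changes each factor by at most $\sum_{k>n}e^{-c\sigma^2k}=O(T^{-20})$. ∎

A *test* is a triple $(\tau,s,m)$ with $s=\pm1$ and $1\le m\le n$. Its *window* consists of the $m$ observations just after the split if $s=1$, and just before it if $s=-1$. The test *passes* if all partial sums of $s\ell_\tau(t)$, read through the window away from the split, are nonpositive. This means that no move of length at most $m$ in direction $s$ improves on $\tau$. The *drift* of the test is $\mu=-s\beta_\tau(t)$, for $t$ in the window.

**Lemma 4.** *Take at most four tests $(\tau_i,s_i,m_i)$ with disjoint windows, no window straddling $\tau_\star$ or any of the $\tau_i$.*

1. *They all pass with probability at most $C\prod_i\big[((\mu_i)_++o(1))\sigma+m_i^{-1/2}\big]$.*
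2. *Fix $\epsilon>0$. Suppose that the tests are $(\tau,\pm1,n)$ for one or two splits $\tau$, each at distance at least $n$ from $\tau_\star$ and with $\Lambda(\tau/T)\le1-\epsilon$. Then they all pass with probability $(1+o(1))\prod_\tau\sigma^2\varphi(\tau/T)$.*

*Proof.* Permuting the observations within each window changes neither their joint law nor the fits at the $\tau_i$. Let $\pi_i$ be independent uniform permutations of the windows, independent of the data. By (F1), the probability that all tests pass equals
$$\mathbb P\Big(s_i\sum_{t\in I}\ell_{\tau_i}(t)\le0\text{ for every }i\text{ and every cycle }I\text{ of }\pi_i\Big).\tag{8}$$

Let $U$ be the union of the windows, and condition on the observations outside $U$. The variables $s_i\langle\delta_{\tau_i}^U,Z_t\rangle$, for $t$ in window $i$, are then i.i.d., and different windows are independent. Write their law as that of $\varsigma_i\xi_i$, where $\xi_i$ has variance one, and let $W^i$ be the walk with step $\xi_i$. By Lemma 2, outside an event of probability $O(T^{-20})$ determined by the conditioning,
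$$\varsigma_i^2=\sigma^2(1+\Lambda(u_i)+o(1))/v_i.\tag{9}$$

The permutations are independent of the data, so (6) holds for all their cycles with probability $1-O(T^{-19})$. The leading terms of (6) are conditionally independent across cycles. Hence, for some deterministic $\epsilon_T\to0$, the probability (8) is at most $O(T^{-19})$ plus the expectation, on the event (9), of
$$\prod_i\prod_{I\text{ cycle of }\pi_i}\mathbb P\Big(W^i_{|I|}\le b_i|I|+CL^{-3}\sqrt{|I|}\Big),\qquad b_i=\frac{\sigma^2((\mu_i)_++\epsilon_T)}{\varsigma_i}.$$

Since $W_k^i$ is centered with bounded kurtosis, $\mathbb P(W^i_k\le0)\ge c$. By (F3), deleting the term $CL^{-3}\sqrt{|I|}$ therefore multiplies each factor by $1+O(L^{-3/2})$. The number $K$ of cycles of a uniform permutation of $m$ points satisfies $\mathbb E2^K=m+1$, so $K\le30L$ with probability $1-O(T^{-19})$. On that event the whole product is multiplied by $1+O(L^{-1/2})$.

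After the deletion, (F1) applied to the i.i.d. steps $\xi_i-b_i$ shows that the average of the product over the permutations is $\prod_iF_{\xi_i}(b_i,m_i)$. Part 1 now follows from Lemma 3. The additive errors are negligible because $\prod_im_i^{-1/2}\ge T^{-2}$.

In part 2, the two drifts at a split are $(1+\Lambda)/(2v)$ and $(1-\Lambda)/(2v)$, which are bounded away from zero. The same argument thus gives a matching lower bound, using $b_i=\sigma^2(\mu_i-\epsilon_T)/\varsigma_i$ and $-CL^{-3}\sqrt{|I|}$. The two windows at a split lie on the same side of $\tau_\star$, so their steps have laws $\xi$ and $-\xi$ for the same $\xi$. By Lemma 3 and (9), each split contributes $1+o(1)$ times
$$2\sigma^2\cdot\frac{1+\Lambda}{2v}\cdot\frac{1-\Lambda}{2v}\cdot\frac v{1+\Lambda}=\sigma^2\varphi(u).\qquad∎$$

*Proof of Theorem 1.* Fix $\epsilon\in(0,1)$. Let $m(\tau)$ be the distance from $\tau$ to the nearest of $\tau_\star$ and the two ends of $\mathcal T$, and put
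$$\mathcal T_\epsilon=\{\tau\in\mathcal T:\ m(\tau)\ge n,\ \Lambda(\tau/T)\le1-\epsilon\}.$$

We first discard the other splits, using Lemma 4(1). If $1\le m(\tau)<n$, the tests $(\tau,\pm1,m(\tau))$ give $\mathbb P(\tau\in\mathcal F)\le C(\sigma^2+1/m(\tau))$. The splits with $m(\tau)<n$ therefore contribute $O(L^2)=o(d)$ to $\mathbb E\#\mathcal F$. If $m(\tau)\ge n$ and $\Lambda(\tau/T)>1-\epsilon$, the test pointing toward $\tau_\star$ has drift at most $C\epsilon$. Since $n^{-1/2}\le\sigma/L$, these splits contribute at most $C(\epsilon+o(1))d$.

Now let $\tau\in\mathcal T_\epsilon$. By (5), $\beta_\tau(t)\ge2\epsilon$ for $t\le\tau$ and $\beta_\tau(t)\le-2\epsilon$ for $t>\tau$. Since $n\sigma^2\ge L^2$, the bound (7) rules out moves longer than $n$. So on $\mathcal E$, the split $\tau$ is fixed if and only if the tests $(\tau,\pm1,n)$ pass. Lemma 4(2) gives
$$\mathbb P(\tau\in\mathcal F)=(1+o(1))\,\sigma^2\varphi(\tau/T).\tag{10}$$
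It also gives $\mathbb P(\tau,\tau'\in\mathcal F)=(1+o(1))\mathbb P(\tau\in\mathcal F)\mathbb P(\tau'\in\mathcal F)$ for $\tau,\tau'\in\mathcal T_\epsilon$ with $|\tau-\tau'|\ge2n$.

For $\tau'=\tau+m$ with $1\le m<2n$, apply Lemma 4(1) to the tests
$$(\tau,-1,n),\quad(\tau,1,\lfloor m/2\rfloor),\quad(\tau',-1,\lfloor m/2\rfloor),\quad(\tau',1,n),$$
omitting the middle two if $m=1$. This gives $\mathbb P(\tau,\tau'\in\mathcal F)\le C\sigma^2(\sigma^2+1/m)$. The sum over all such pairs is $O(dL^2)=o(d^2)$.

The number of fixed points in $\mathcal T_\epsilon\cap[u_1T,u_2T]$ therefore has variance $o(d^2)$ and mean $d\int_{u_1}^{u_2}\varphi\,\mathbf 1_{\{\Lambda\le1-\epsilon\}}\,du+o(d)$. Apply Chebyshev's inequality to this number and Markov's inequality to the discarded splits, then let $\epsilon\to0$. ∎

### 4.3. Proof of Theorem 2

We first rewrite Algorithm 2. As long as the signs are preserved, its update is a Euclidean gradient step for the smooth objective $2f$ on $V$, with step $\gamma'=\gamma/(1+\gamma\lambda(1-\alpha))$. In our coordinates,
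$$h_j^{(k)}=h_j^{(k-1)}-P\big(\nabla\psi(h_j^{(k-1)})-\bar Y_j(\tau^{(k-1)})\big),\qquad Pg=\gamma'\,\Pi(\Sigma g\Sigma).\tag{11}$$
The operator $P$ is symmetric for $\langle\cdot,\cdot\rangle$, satisfies $0\prec P\preceq\mathrm{Id}$, and has bounded condition number. Hence the operators $A_i=P(\mathrm{Id}-P)^i$, $i\ge0$, are positive semidefinite, sum to $\mathrm{Id}$, and satisfy $\sum_i\|A_i\|\le C$.

For a start $\tau_0$, let $D_j(\tau)=\bar Y_j(\tau)-\bar Y_j(\tau_0)$ and $e_j^{(k)}=h_j^{(k)}-\hat h_j(\tau_0)$. By (1), on $\mathcal E$,
$$e_j^{(k)}=(\mathrm{Id}-P)e_j^{(k-1)}+P\big(D_j(\tau^{(k-1)})+O(L^{-4}\|e_j^{(k-1)}\|)\big).$$
Since $e_j^{(0)}=0$, induction shows that the iterates have norm $O(\sigma)$ and that, uniformly in $k$,
$$e_j^{(k)}=\sum_{i=0}^{k-1}A_iD_j(\tau^{(k-1-i)})+O\Big(L^{-4}\max_{i<k}\|D_j(\tau^{(i)})\|\Big).\tag{12}$$

For $h=(h_1,h_2)$, let $R(t|h)=T[\mathcal H(\tau_0|h)-\mathcal H(t|h)]$. Let $Z(t)=\sum_{s\le t}Z_s-\sum_{s\le\tau_0}Z_s$. Define $B_T$ by linear interpolation from
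$$B_T(x(t))=R(t|\hat h(\tau_0))+\kappa|x(t)|.$$

**Lemma 5.** *For each $M>0$ there are random variables $\epsilon_{T,M}\to0$ in probability such that the following holds on $\mathcal E$. Let $h$ be the fit at a split $\tau$, or an iterate $h^{(k)}$, $k\ge1$, of Algorithm 2 started at $\tau_0$. Suppose that the set $\{x(\tau)\}$, respectively $\{x(\tau^{(i)}):i<k\}$, lies in $[-M,M]$. Then there is a probability measure $\nu$ on that set such that, for all $t\in\mathcal T$ and $x=x(t)$,*
$$\Big|R(t|h)-B_T(x)+\kappa\int(|x-y|-|y|)\,\nu(dy)\Big|\le\epsilon_{T,M}(1+|x|).$$

*Proof.* We treat Algorithm 2. By (2), an exact fit is the case of a single operator $A_0=\mathrm{Id}$.

By (4), $\|Z(t)\|\le C\sqrt{T(1+|x|)}$. For $|x(\tau)|\le M$ it follows that
$$D_1(\tau)=\frac{Z(\tau)}{\tau_0}+o(T^{-1/2}),\qquad D_2(\tau)=-\frac{Z(\tau)}{T-\tau_0}+o(T^{-1/2}).$$
So $\|e_j^{(k)}\|=O(T^{-1/2})$. Replacing $\hat h(\tau_0)$ by $h$ changes $\ell_{\tau_0}(s)$ by $\langle e_1^{(k)}-e_2^{(k)},Z_s\rangle+O(\sigma T^{-1/2})$, and $\sigma T^{-1/2}=o(\sigma^2)$. With (12), we get
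$$R(t|h)-R(t|\hat h(\tau_0))=\frac{2\kappa}T\sum_{i<k}\big\langle A_iZ(\tau^{(k-1-i)}),Z(t)\big\rangle+o(1+|x|).$$

Put $w_i=\mathsf{Tr}(A_i)/d\ge0$, so that $\sum_iw_i=1$. The segments joining $0$ to $x$ and $0$ to $y$ overlap in length $\frac12(|x|+|y|-|x-y|)$. Apply (3) with $q=L$ to the at most $T^2$ pairs $(\tau,t)$ with $y=x(\tau)\in[-M,M]$. This gives
$$\mathbb E\max_{\tau,t}\frac{\big|\frac2T\langle A_iZ(\tau),Z(t)\rangle-w_i(|x|+|y|-|x-y|)\big|}{1+|x|}\le C_M\|A_i\|L^2(d^{-1/2}+\sigma).$$
The sum of these bounds over $i$ tends to zero. Take $\nu$ with mass $w_i$ at $x(\tau^{(k-1-i)})$ for $i<k$, and the remaining mass at $x(\tau_0)=0$. ∎

*Proof of Theorem 2.* Let $U$ consist of the $n$ observations on each side of $\tau_0$. By (6), with probability tending to one, for all $|t-\tau_0|\le n$,
$$B_T(x)=\langle\delta_{\tau_0}^U,Z(t)\rangle+\operatorname{sign}(\rho-u)\kappa\Lambda(u)x+o(1+|x|).$$
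Given the data outside $U$, the first term is a two-sided centered random walk. By Lemma 2, its steps have variance $2\kappa(1+\Lambda(u)+o(1))\sigma^2$ and fourth moment $O(\sigma^4)$. Donsker's theorem gives $B_T\Rightarrow B$ locally uniformly.

Let $c_0=\kappa(1-\Lambda(u))/3$. The variable $K_T=\max_x\{B_T(x)-(\kappa-c_0)|x|\}$ is tight. This follows from the Hájek–Rényi inequality for $|t-\tau_0|\le n$, and from (7) for the remaining $t$.

It suffices to prove the theorem along a further subsequence of any given subsequence. By Skorokhod's representation, we may thus assume that, almost surely, $\mathcal E$ eventually holds, $B_T\to B$, $K_T$ is bounded, and $\epsilon_{T,M}\to0$ for every integer $M$. For $h$ as in Lemma 5, the maximizers of $R(\cdot|h)$ then have bounded $x$. On bounded sets, uniformly in $h$,
$$R(t|h)=B(x)-\kappa\int(|x-y|-|y|)\,\nu(dy)+o(1).\tag{13}$$

We need the following results of Abramson and Evans (2014, Theorems 1.1(a), 2.6, 3.1, 4.5 and Proposition 3.5 of the arXiv version). For a Brownian motion with variance $\varsigma^2$ and drift $b$, with $|b|<\kappa$, the set $\mathcal Z$ is stationary and discrete, with intensity $2(\kappa^2-b^2)/\varsigma^2$. Almost surely each $z\in\mathcal Z$ is a local maximum, and $(B(z)-B(x))/|x-z|\to\infty$ as $x\to z$. For our $B$, the intensity equals $\varphi(u)$.

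For fixed $B$, the set $\mathcal Z$ increases with $\kappa$ and its intensity is continuous in $\kappa$. So almost surely each $z\in\mathcal Z$ satisfies its defining inequality with some $\kappa'<\kappa$. Combined with the behavior of $B$ near $z$, this shows that for all small $\zeta>0$,
$$B(x)-B(z)\le\kappa|x-z|-3\kappa\zeta\quad\text{whenever }|x-z|\ge\zeta.$$
By the triangle inequality,
$$B(x)-\kappa|x-y|\le B(z)-\kappa|z-y|-\kappa\zeta\quad\text{whenever }|y-z|\le\zeta\le|x-z|.\tag{14}$$

*Part 1.* By (13), every limit of rescaled fixed points lies in $\mathcal Z$. Conversely, let $z\in\mathcal Z$. By (13) and (14), for large $T$ an MM step maps the set $\{\tau:|x(\tau)-z|\le\zeta\}$ into itself. Let $\tau$ minimize $G$ on this set, and let $\tau'$ be its image. Then
$$G(\tau)\le G(\tau')\le\mathcal H(\tau'|\hat h(\tau))\le G(\tau).$$
Equality holds throughout, so $\tau\in\mathcal F$.

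It remains to exclude several fixed points near the same $z$. Let $N_T$ and $N$ count the rescaled fixed points and the points of $\mathcal Z$ in $[-M,M]$. Almost surely $\pm M\notin\mathcal Z$, so we have shown that $\liminf N_T\ge N$. By (10), $\mathbb EN_T\to2M\varphi(u)=\mathbb EN$. Hence
$$\mathbb E|N_T-N|=\mathbb E(N_T-N)+2\,\mathbb E(N-N_T)_+\to0,$$
which proves part 1.

*Part 2.* Let $z$ be the almost surely unique maximizer of $B(x)-\kappa|x|$. By (13), $x(\tau^{(1)})\to z$. The triangle inequality gives $z\in\mathcal Z$.

Fix a small $\zeta$, and suppose that $x(\tau^{(1)}),\dots,x(\tau^{(k-1)})$ lie within $\zeta$ of $z$. The measure $\nu$ at step $k$ is then carried by $\{0\}\cup[z-\zeta,z+\zeta]$. For $y$ in this set and $|x-z|\ge\zeta$, the quantity $B(x)-\kappa|x-y|$ is below its value at $x=z$ by a fixed positive amount. This follows from (14) for $y$ near $z$, and from the choice of $z$ for $y=0$.

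By (13), $|x(\tau^{(k)})-z|\le\zeta$ for all $T$ beyond a threshold that does not depend on $k$. Induction on $k$ completes the proof, since $\zeta$ can be taken arbitrarily small. ∎

### 4.4. Proof of Theorem 3

Work on $\mathcal E$. By (1), for $\|y\|\le C\sigma$ the minimum of $\psi(h)-\langle h,y\rangle$ is $-\frac12\|y\|^2+o(\sigma^2)$. The pooled average is $u\bar Y_1(\tau)+(1-u)\bar Y_2(\tau)$. Lemma 2 therefore gives, uniformly in $\tau$,
$$Q(\tau)=Tv\,\|\bar Y_1(\tau)-\bar Y_2(\tau)\|^2+o(d)=d\,(1+\Lambda(u)+o(1)).$$

Suppose that $Q(\tau)\ge(2+\epsilon)d$. Then $\Lambda(u)\ge1+\epsilon/2$ for large $T$. By (5), $\beta_\tau(t)\ge\epsilon$ for $t\le\tau_\star$ and $\beta_\tau(t)\le-\epsilon$ for $t>\tau_\star$. By (7) with $\epsilon/2$ in place of $\epsilon$, every solution of the line search from $\tau$ lies within $CL/\sigma^2$ of $\tau_\star$. This proves the bound on $\tau^{(1)}$, which is the same for both algorithms. For Algorithm 1 the argument applies at every step, because $Q$ does not decrease along the iterates.

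For Algorithm 2, let $g_j=\nabla\psi(h_j^{(k)})-\bar Y_j(\tau^{(k)})$. The iterates stay in the ball in (1). The step (11) therefore lowers the average loss of segment $j$ by at least
$$\langle g_j,Pg_j\rangle-\tfrac12(1+o(1))\|Pg_j\|^2\ge\tfrac13\langle g_j,Pg_j\rangle.$$
So $\mathcal H(\tau^{(k)}|h^{(k)})$ is nonincreasing and bounded below. It follows that $Q(\tau^{(k)})\ge Q(\tau^{(0)})$ for all $k$. It also follows that $g_j\to0$ as $k\to\infty$, and hence that $h_j^{(k)}-\hat h_j(\tau^{(k)})\to0$.

Since $\tau^{(k)}$ minimizes $\mathcal H(\cdot|h^{(k)})$, every split visited infinitely often solves its own line search. Such a split has $Q\ge(2+\epsilon)d$, so it lies within $CL/\sigma^2$ of $\tau_\star$. ∎

## References

- Abramson, J. and Evans, S. N. (2014). Lipschitz minorants of Brownian motion and Lévy processes. *Probab. Theory Related Fields* 158. arXiv:1110.1105.
- Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* 19.
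- Atchadé, Y. and Bybee, L. (2017). A scalable algorithm for Gaussian graphical models with change-points. arXiv:1707.04306.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kaul, A., Jandhyala, V. K. and Fotopoulos, S. B. (2019). An efficient two step algorithm for high dimensional change point regression models without grid search. *J. Mach. Learn. Res.* 20.
- Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2020). Inference on the change point for high dimensional dynamic graphical models. arXiv:2005.09711.
- Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2020). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. arXiv:2010.10194.
- Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
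- Leuridan, C. (2026). Selecting Brownian local maxima using slopes. arXiv:2612.02059.
- Londschien, M., Bühlmann, P. and Kovács, S. (2023). Random forests for change point detection. *J. Mach. Learn. Res.* 24.
- Qian, C., Wang, G., Wang, Z. and Zou, C. (2024). Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874.
- Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2021). Fast online changepoint detection via functional pruning CUSUM statistics. arXiv:2110.08205.
- Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.
- Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.
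- Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. B* 39.
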